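\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4}
\newcommand{\de}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{A short proof of the covariance formula for one-cut random matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Cunden--Vivo formula for the large-$N$ covariance of two linear statistics of a one-cut random matrix model. It covers every $\beta>0$ and bounded, semi-infinite and infinite supports, provided the effective potential is positive off the support. The error $\mathcal{O}(N^{-1})$ is proved for smooth test functions and smooth off-critical models with soft or hard edges; at a critical point this rate can fail. The only a priori estimate comes from a partial fraction expansion, which replaces large deviations, rigidity theorems and bootstrapping. A further monotonicity argument gives the limit, and Gaussian fluctuations, for $C^1$ test functions and for densities with finitely many zeros or singularities subject to power bounds.
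\end{abstract}

\maketitle

\textit{Introduction - } The conductance of a chaotic cavity fluctuates by an amount that does not grow with the number of open channels. Random matrix theory explains this by writing the conductance as a \emph{linear statistic} $A=\sum_i a(\lambda_i)$ of $N$ eigenvalues. Independent variables would give a variance of order $N$. Eigenvalues repel, and the variance instead has a finite limit, proportional to the inverse of the Dyson index $\beta$.

Formulas for this limit were found by Dyson and Mehta \cite{DM} and by Beenakker \cite{Bee}. Cunden and Vivo \cite{CV} merged them into one formula for $\Cov(A,B)$, for a spectrum filling any single interval, with error $\mathcal{O}(N^{-1})$. Their derivation differentiates the limiting density with respect to the potential, so it exchanges a derivative with the limit $N\to\infty$.

How much work does a rigorous proof need? For general $\beta$ and general potentials, the standard route is the loop equation, as in Johansson's paper \cite{Joh}. The hard part is to show that its quadratic term is small. For analytic potentials this is done with large deviation bounds and successive improvement of a rough estimate \cite{Joh,BG,Shc}. For smooth potentials, Bekerman, Lebl\'e and Serfaty \cite{BLS} use a next-order analysis of the energy, and Lambert, Ledoux and Webb \cite{LLW} use the rigidity theorem of \cite{BEY}. Closed curves are treated in \cite{JW}. The most direct argument we know that reaches the rate $1/N$, and the closest to ours, is that of Angst, Herry, Malicet and Poly \cite{AHMP}, for two soft edges. It imports the rigidity theorem and is then run twice.

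The purpose of this note is to remove that machinery. We keep the loop equation and its known explicit solution \cite{BLS,LLW}, and add three observations.
\begin{enumerate}
\item[i.)] Divide a polynomial with zeros at the quantiles of the limiting density by the characteristic polynomial. The residues of this ratio are polynomially bounded, and this alone makes smooth fluctuations $\mathcal{O}(\ln N)$ (Lemma 1).
\item[ii.)] If the loop equation is tested against its own remainder, the rate $1/N$ follows without a bootstrap.
\item[iii.)] For \emph{any} one-body weight, a Lipschitz perturbation of order one changes the mean number of eigenvalues in an interval by a bounded amount (Lemma 2). This is needed only for singular models and rougher test functions, where it makes Beenakker's linear response argument rigorous.
\end{enumerate}

These have precedents. Ameur \cite{Ame} used the conditional law of one particle, through Lagrange polynomials, for planar Coulomb gases. Equidistribution of zeros from lower bounds on the derivative at the zeros goes back to Blatt and Totik \cite{Bla}. Positive association of ordered eigenvalues is known \cite{DH,KR,BKM}. For arbitrary weights, variance bounds at $\beta=2$ are in \cite{BD}, and Nikeghbali \cite{Nik} compares ordinary and Palm counts for all $\beta$. We have not found the proofs of the two lemmas in the literature.

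\bigskip
\textit{Setting and results - } Fix $\beta>0$ and an interval $\Lambda\subseteq\R$. The eigenvalues $\lambda_i\in\Lambda$ have joint density proportional to
\begin{equation}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\e^{-\beta NV(\lambda_i)}w(\lambda_i),\label{jpd}
\end{equation}
and $\avg{\cdot}$ denotes the average. In \cite{CV}, $w\equiv1$. A fixed weight $w$ also allows the $1/N$ corrections to $V$ that occur in the exact classical ensembles. The equilibrium measure $\de\mu=\rho\,\de\lambda$ is the probability measure whose effective potential
\[
\zeta(\lambda)=V(\lambda)-\int\ln|\lambda-\lambda'|\,\de\mu(\lambda')-\mathrm{const}
\]
is nonnegative on $\Lambda$ and vanishes on the support $\sigma$ of $\mu$. We assume that $\sigma$ is an interval. Put $n=N-1$ and $\de m=\e^{-\beta V}w\,\de\lambda$.

We identify $\R\cup\{\infty\}$ with the unit circle by $z=(\lambda-\ii)/(\lambda+\ii)$. Supports, neighbourhoods and differentiability refer to this circle, so the local variable at infinity is $1/\lambda$. ``Smooth'' means $C^\infty$. As in \cite{CV}, let
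\[
T(u)=\frac{u\lambda_-+\lambda_+}{u+1},\qquad T(u)=\lambda_-+\frac1u,\qquad T(u)=\lambda_+-u
\]
for $\sigma=[\lambda_-,\lambda_+]$, $[\lambda_-,\infty)$ and $(-\infty,\lambda_+]$ respectively. We use a standard coordinate $x$ and the following notation:
\[
\begin{array}{lllll}
\text{(I)}\ \ \sigma\neq\R:\quad&\lambda=T\big(\frac{1-x}{1+x}\big),\quad&\ell(x)=\ln|x|,&q=1-x^2,\quad&\de\omega=\frac{\de x}{\pi\sqrt{1-x^2}}\ \text{ on }\sigma=[-1,1];\\[2mm]
\text{(II)}\ \sigma=\R:&z=\e^{\ii x},&\ell(x)=\ln|2\sin\frac x2|,\quad&q=4,&\de\omega=\frac{\de x}{2\pi}.
\end{array}
\]
Write $\de\mu=h\,\de\omega$ and $\de m=g\,\de x$. The potential in this coordinate is $W(x)=\zeta+\int\ell(x-y)\,\de\mu(y)$. The letters $c,C$ denote positive constants independent of $N$. We always assume:
\begin{enumerate}
\item[(H1)] $\inf\zeta>0$ outside every neighbourhood of $\sigma$, and $\int\e^{-C\zeta}\de m<\infty$ for some $C$.
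\item[(H2)] There is a finite nonempty set $S\subset\sigma$, containing the edges, such that $h$ and $g$ are smooth and positive on $\sigma\setminus S$. There they satisfy $\de\mu/\de x\le C\delta^{\eta-1}$ and $g\ge c\,\delta^C$, where $\delta$ is the distance to $S$ and $0<\eta\le1$.
\end{enumerate}
An edge is \emph{hard} if it is an end point of the arc $\overline\Lambda$, and \emph{soft} otherwise. The model is \emph{regular} (off-critical) if it also satisfies:
\begin{enumerate}
\item[(R)] On $\sigma$, $h$ is bounded away from zero, except that near a soft edge it is comparable to the distance to that edge. Near $\sigma$ in $\overline\Lambda$, $W$ is smooth and $g$ is smooth and positive. Factors $|x-x_0|^s$ with $s>-1$ are allowed in $g$ at a hard edge $x_0$, and at $x_0=0$ in case (II).
\end{enumerate}
The classical ensembles of Table \ref{tab} are regular whenever \eqref{jpd} is normalizable, with $w\equiv1$ or with their usual power weights. So is the inverse of a square Wishart matrix, for which $\sigma=[1/4,\infty)$.

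\begin{table}[h]
\begin{tabular}{||c|c|c||}
\hline
 & $\sigma$ & $h$, up to a constant factor\\ \hline\hline
Gauss & $[-2,2]$ & $4-\lambda^2$\\ \hline
Wishart & $[\lambda_-,\lambda_+]\subset[0,\infty)$ & $(\lambda_+-\lambda)(\lambda-\lambda_-)/\lambda$\\ \hline
Jacobi & $[\lambda_-,\lambda_+]\subseteq[0,1]$ & $(\lambda_+-\lambda)(\lambda-\lambda_-)/[\lambda(1-\lambda)]$\\ \hline
Cauchy & $\R$ & $1$\\ \hline
\end{tabular}
\caption{The ensembles listed in \cite{CV}.}\label{tab}
\end{table}

Let $A=\sum_ia(\lambda_i)$ and $B=\sum_ib(\lambda_i)$, where $a,b$ are real and $|a|,|b|\le C\e^{C\zeta}$. This allows polynomial growth when $V\ge(1+c)\ln|\lambda|$ at infinity. The expression of \cite{CV} is
\begin{equation}
\cC(a,b)=\frac1{\beta\pi^2}\int_0^\infty\de k\,\varphi(k)\,\mathrm{Re}\big[\tilde a(k)\tilde b^\star(k)\big].\label{formula}
\end{equation}
In case (I), $\varphi(k)=k\tanh(\pi k)$ and $\tilde a(k)=\int\e^{\ii kt}a(T(\e^t))\,\de t$. In case (II), $\varphi(k)=k$ and $\tilde a(k)=\int\e^{\ii k\lambda}a(\lambda)\,\de\lambda$. If a function does not decay, its transform means $\ii/k$ times the transform of its derivative.

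\medskip
\noindent\textbf{Theorem.} \emph{Assume} (H1) \emph{and} (H2).
\begin{enumerate}
\item[(a)] \emph{If the model is regular and $a,b$ are smooth near $\sigma$, then $\Cov(A,B)=\cC(a,b)+\mathcal{O}(N^{-1})$.}
\item[(b)] \emph{Regular or not, if $a,b$ are $C^1$ near $\sigma$, then $\Cov(A,B)\to\cC(a,b)$, and $(A-\avg A,B-\avg B)$ converges in law to the corresponding Gaussian vector.}
\end{enumerate}

We add three remarks. First, the proof also gives
\begin{equation}
\cC(a,b)=\frac1\beta\int q\,(Da)\,b'\,\de\omega,\qquad Df(x)=\int\big(f(x)-f(y)\big)\,\ell'(x-y)\,\de\omega(y),\label{real}
\end{equation}
where primes denote derivatives in $x$. For bounded $\sigma$ this is the principal value formula of \cite{CV}.

Second, \cite{CV} states no condition on the model except that $\sigma$ is an interval. Conditions (H1) and (H2) are our way of making this precise. The first is the usual requirement that no second well is about to fill. The second holds for every real analytic confining one-cut potential on $\R$ with $w\equiv1$ (see \cite[Sec.~1.3]{BLS}).

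Third, the error term is false without a restriction such as (R). Take $\beta=2$ and $V=\lambda^4/8-\lambda^2/2$, so that $\rho=\lambda^2\sqrt{4-\lambda^2}/2\pi$. Then $\Var(\sum_i\lambda_i)$ is the square of the $N$th recurrence coefficient of the orthonormal polynomials. By \cite[Thm.~1.7]{CKV} it equals $1-c(-1)^NN^{-1/3}+\mathcal{O}(N^{-2/3})$.

\bigskip
\textit{Examples - } In case (I), Step 1 below gives $\cC(a,b)=\frac1{2\beta}\sum_kka_kb_k$ in terms of Chebyshev coefficients. For a cavity with channel asymmetry $\alpha$ one has $\sigma=[\lambda_-,1]$, where $\lambda_-=\alpha^2/(\alpha+2)^2$. The conductance $G$ corresponds to $a=\lambda$ and the shot noise $P$ to $b=\lambda(1-\lambda)$. Here $a_1=(1-\lambda_-)/2$ and $b_1=-\lambda_-a_1$, so (a) confirms the prediction of \cite{CV}:
\[
\Cov(G,P)=-\frac2\beta\,\frac{\alpha^2(\alpha+1)^2}{(\alpha+2)^6}+\mathcal{O}(N^{-1}).
\]

For the critical quartic potential above, (b) shows that $\sum_i\lambda_i$ is asymptotically Gaussian with variance $2/\beta$, for every $\beta$. The central limit theorem of \cite{BLS} requires linear conditions on the test function at a critical point, and its authors raise the question of their necessity. The function $a=\lambda$ violates these conditions (their Eq.~(1.15)), so they are not necessary.

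\bigskip
\textit{Derivation - } Steps 1--4 prove (a), using only textbook facts about harmonic functions. Steps 5 and 6 prove (b), and also use the FKG inequality. Throughout, $N$ is large, $\mu(f)=\int f\de\mu$, and $\nu=\sum_i\delta_{\lambda_i}-N\mu$.

With $d(\lambda,\lambda')=|\lambda-\lambda'|$, the law \eqref{jpd} is proportional to
\begin{equation}
\prod_{i<j}d(\lambda_i,\lambda_j)^\beta\prod_i\e^{-\beta n(U+\zeta)(\lambda_i)}\de m(\lambda_i),\qquad U=\int\ln d(\cdot,\lambda')\,\de\mu(\lambda').\label{inv}
\end{equation}
A M\"obius map multiplies $d$ by a factor $s(\lambda)s(\lambda')$. This multiplies the first product by $\prod_is(\lambda_i)^{\beta n}$ and adds $\ln s+\mathrm{const}$ to $U$, and the two changes cancel. So \eqref{inv} holds equally with $d=|z-z'|$ and with $\ln d=\ell(x-x')$. This is the conformal invariance used in \cite{CV}.

\medskip
\textit{Step 1: the quadratic form.} In case (I), let $e$ range over the Chebyshev polynomials, $e(\cos\theta)=\cos k\theta$ with $k\ge1$, and put $\kappa=k$. In case (II), let $e$ range over $\cos kx$ and $\sin kx$, and put $\kappa=2k$. On $\sigma$ the potential of $\omega$ is constant and, classically,
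\begin{equation}
\int\ell(x-y)\,e(y)\,\de\omega(y)=-e(x)/\kappa.\label{eig}
\end{equation}
Differentiation gives $De=e'/\kappa$, and hence $D(qe')=-\kappa e$. (In case (I), use $qe_k'=\frac k2(e_{k-1}-e_{k+1})$. Both identities are between polynomials, so they hold off $\sigma$ too.) The operator $D$ is continuous from $C^{j+1}$ to $C^j$. By density, every smooth $f$ therefore satisfies
\begin{gather}
Df=-\frac{\de}{\de x}\int\ell(x-y)f(y)\,\de\omega(y)\quad\text{on }\sigma,\label{D1}\\
D(qDf)=\omega(f)-f,\qquad DD(qf')=-f',\qquad\omega\big(D(qf')\big)=0.\label{D2}
\end{gather}

We now prove \eqref{real}. Both sides are continuous in the $C^1$ norm, the left one by Plancherel's theorem. So we may take finite sums $a=\sum a_ee$ and $b=\sum b_ee$. The right side is then $\frac1{2\beta}\sum\kappa a_eb_e$, which is symmetric, so we may take $a=b$.

Let $u$ be the bounded harmonic extension of $a|_\sigma$ to the complement of $\sigma$ in the Riemann sphere. We compute its Dirichlet integral, a conformal invariant, in two ways. The complement is conformally one disc in case (I), by the Joukowski map, and two discs in case (II). In each disc $e$ extends as $r^k\cos k\theta$ or $r^k\sin k\theta$, so $\int|\nabla u|^2=\pi\sum\kappa a_e^2$.

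On the other hand, in case (I) the map $t+\ii y\mapsto T(-\e^{t+\ii y})$ sends the strip $|y|<\pi$ onto the complement. The Fourier transforms in $t$ of $\partial_tu$ and $\partial_yu$ are
\[
-\ii k\,\tilde a(k)\frac{\cosh ky}{\cosh\pi k}\qquad\text{and}\qquad k\,\tilde a(k)\frac{\sinh ky}{\cosh\pi k}.
\]
In case (II) the complement consists of two half-planes, where $u$ has transform $\tilde a(k)\e^{-|ky|}$. In both cases Plancherel's theorem gives $\int|\nabla u|^2=\frac2\pi\int_0^\infty\varphi|\tilde a|^2\de k=2\pi\beta\,\cC(a,a)$. This proves \eqref{real}.

\medskip
\textit{Step 2: the a priori estimate.} We work in the coordinate $z$. From (H2) we need only
\begin{equation}
\mu(I)\le C|I|^\eta\ \text{ for all arcs }I,\qquad\int\ln_+\frac{\de\omega}{\de m}\,\de\omega<\infty.\label{weak}
\end{equation}
In particular $U$ is continuous in the plane.

\medskip
\noindent\textbf{Lemma 1.} (i) \emph{Outside any fixed neighbourhood $J$ of $\sigma$, the law of $z_i$ is at most $C\e^{-\beta n\zeta}\de m$.}

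(ii) \emph{The random variable $L=\sup_{k\ge1}|\nu(z^k)|/k$ satisfies $\avg{L^4}\le C\ln^4N$.}

\medskip
\noindent\textit{Proof.} Put $F_i(z)=\e^{-nU(z)}\prod_{j\ne i}|z-z_j|$. Given the other particles, $z_i$ has law $Z_i^{-1}F_i^\beta\e^{-\beta n\zeta}\de m$, where $Z_i$ is the normalization. The function $\ln F_i$ is subharmonic off $\sigma$, including at $z=\infty$. Let $\omega_z$ be the harmonic measure on $\sigma$ seen from $z$. Since $\zeta=0$ on $\sigma$, Jensen's inequality gives
\[
\beta\ln F_i(z)\le\int\ln F_i^\beta\,\de\omega_z\le\ln Z_i+\int\ln\frac{\de\omega_z}{\de m}\,\de\omega_z.
\]
Let $z$ be either $0$ or a point of the circle outside $J$. The measure $\omega$ is itself a harmonic measure, seen from $x=\infty$ in case (I) and from $z=0$ in case (II). So $\omega_z\le C\omega$ by Harnack's inequality, and \eqref{weak} gives $F_i(z)^\beta\le CZ_i$. This proves (i). Since $F_i(0)=1$, it also gives $Z_i\ge c$, whence
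\begin{equation}
\avg{F_i(z_i)^{-\beta}}=\avg{Z_i^{-1}}\int\e^{-\beta n\zeta}\de m\le C.\label{neg}
\end{equation}

Choose points $\gamma_1,\dots,\gamma_n$ that cut the circle into $n$ arcs of $\mu$-mass $1/n$. Comparing arc by arc gives
\begin{equation}
\Big|\sum_jf(\gamma_j)-n\mu(f)\Big|\le\text{total variation of }f.\label{quad}
\end{equation}
For $|z|=1$, apply this to $f=\ln\max(|z-\cdot|,\epsilon)$ with $\epsilon=N^{-1/\eta}$. Its variation is $\mathcal{O}(\ln N)$, and $\mu(f)\le U(z)+C/N$ by \eqref{weak}. So $Q(z)=\prod_j(z-\gamma_j)$ satisfies $|Q|\le N^C\e^{nU}$ on the circle. With $p(z)=\prod_i(z-z_i)$ we obtain
\begin{equation}
\frac{Q(z)}{p(z)}=\sum_i\frac{Q(z_i)}{p'(z_i)}\,\frac1{z-z_i},\qquad\Big|\frac{Q(z_i)}{p'(z_i)}\Big|\le\frac{N^C}{F_i(z_i)}.\label{pf}
\end{equation}
Let $M$ be the maximum of $|Q/p|$ on the circle of radius $r=1-1/N$. Then $M\ge|Q(0)/p(0)|=1$. By \eqref{neg} and \eqref{pf}, $\avg{M^\beta}\le N^C$, so $\avg{\ln^4M}\le C\ln^4N$ by Markov's inequality.

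On that circle, $\ln M-\ln|Q/p|$ is nonnegative with mean $\ln M$. Its Fourier coefficients are therefore at most $\ln M$ in modulus. Expanding the logarithms, this reads
\[
\frac{r^k}{2k}\Big|\sum_iz_i^k-\sum_j\gamma_j^k\Big|\le\ln M.
\]
For $k\le N$ we have $r^k\ge1/4$, so \eqref{quad} gives $|\nu(z^k)|\le8k\ln M+2\pi k+1$. For $k>N$, trivially $|\nu(z^k)|\le2k$. \hfill$\square$

\medskip
By (i) and (H1), changing $a$ away from $\sigma$ changes $A$ by $\mathcal{O}(\e^{-cN})$ in $L^2$. We may thus take test functions to be smooth, or $C^1$, on the whole circle. By (ii) and Fourier expansion, smooth functions $f$ on the circle and $K$ on the torus satisfy
\begin{equation}
|\nu(f)|\le C_fL,\qquad|\nu\otimes\nu(K)|\le C_KL^2.\label{apriori}
\end{equation}

\medskip
\textit{Step 3: the loop equation.} Let $\psi(x)$ be smooth, and compactly supported in case (I). Suppose that $\psi W'$ and $(g\psi)'/g$ extend smoothly to the circle, and that $g\psi$, set to zero off $\Lambda$, is absolutely continuous. Define
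\[
K(x,y)=\big(\psi(x)-\psi(y)\big)\ell'(x-y),\qquad\Xi\psi=\psi W'-\int K(\cdot,y)\,\de\mu(y),\qquad\partial_\psi=\sum_i\psi(x_i)\frac{\partial}{\partial x_i}.
\]
The kernel $K$ is symmetric and smooth on the torus, with $K(x,x)=\psi'(x)$. For smooth $\Phi$, integration by parts in \eqref{inv} gives $\avg{\partial_\psi\Phi}=\avg{Y\Phi}$, where
\[
Y=\beta n\sum_i(\psi W')(x_i)-\frac\beta2\sum_{i\ne j}K(x_i,x_j)-\sum_i\frac{(g\psi)'}{g}(x_i).
\]
Collisions contribute no boundary term because $\beta>0$. Substituting $\sum_i\delta_{x_i}=N\mu+\nu$, we get
\begin{equation}
\frac{\avg{\partial_\psi\Phi}}{\beta N}=\big\langle\big(Nc_\psi+\nu(\Xi\psi)+R\big)\Phi\big\rangle,\qquad R=\frac1{\beta N}\sum_iv(x_i)-\frac{\nu\otimes\nu(K)}{2N}.\label{loop}
\end{equation}
Here $v=\frac\beta2\psi'-\beta\psi W'-(g\psi)'/g$, and the number $c_\psi$ does not depend on $N$. Taking $\Phi=1$ and using \eqref{apriori} gives $Nc_\psi=\mathcal{O}(\ln N)$. Hence $c_\psi=0$ and
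\begin{equation}
\avg{\nu(\Xi\psi)}=-\avg R=-\mu(v)/\beta+o(1).\label{mean}
\end{equation}

\medskip
\textit{Step 4: proof of} (a). Extend $W$ smoothly past any hard edge, and put $h_0=1+D(qW')$. By \eqref{D2}, $\omega(h_0)=1$ and $Dh_0=-W'$ near $\sigma$. By \eqref{D1}, the potentials of $h_0\,\de\omega$ and $\mu$ differ by a constant on $\sigma$. By \eqref{eig}, the two measures then give the same integral to every $e$, so they coincide. Thus $h_0$ is a smooth extension of $h$, and we drop the subscript. The product rule for difference quotients now gives, near $\sigma$,
\[
D(h\psi)=\psi\,Dh+\int K(\cdot,y)\,\de\mu(y)=-\Xi\psi.
\]

Given a smooth $a$, choose
\[
\psi=\frac{q\,Da}h\quad\text{in case (I)},\qquad\psi=\frac{q\,\big(Da-Da(0)\big)}h\quad\text{in case (II)}.
\]
In case (I), multiply by a cutoff equal to one near $\sigma$. By (R), $\psi$ is smooth and vanishes at each point $x_0$, so Step 3 applies. By \eqref{D2} and \eqref{real},
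\[
\Xi\psi=a-\omega(a)\ \text{ near }\sigma,\qquad\mu(\psi a')=\beta\,\cC(a,a).
\]
By Lemma 1(i) we may replace $a$ with $\Xi\psi$. Then \eqref{mean} shows that
\begin{equation}
\avg{\nu(a)}=\mathcal{O}(1)\qquad\text{for every smooth }a.\label{meanbound}
\end{equation}

Now take $\Phi=A-R$ in \eqref{loop}. Since $\nu(a)+R$ has mean zero,
\begin{equation}
\Var A-\Var R=\Cov(A+R,A-R)=\frac{\avg{\partial_\psi A}-\avg{\partial_\psi R}}{\beta N}.\label{key}
\end{equation}
By \eqref{apriori}, $\Var R=\mathcal{O}(N^{-2}\ln^4N)$. With $K_1(x,y)=\psi(x)\partial_xK(x,y)$, we have
\[
\partial_\psi A=N\mu(\psi a')+\nu(\psi a'),\qquad
\partial_\psi R=\frac1{\beta N}\sum_i(\psi v')(x_i)-\mu\otimes\nu(K_1)-\frac{\nu\otimes\nu(K_1)}N.
\]
Every term other than $N\mu(\psi a')$ has bounded mean, by \eqref{apriori} and \eqref{meanbound}. So $\Var A=\cC(a,a)+\mathcal{O}(N^{-1})$, and polarization proves (a). \hfill$\square$

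\medskip
\textit{Step 5: the response is bounded.} We use the FKG inequality in the following form \cite{FKG,KR}. Suppose that a probability density $P$, with respect to a product of $\sigma$-finite measures on $\R^N$, satisfies $P(\theta\vee\theta')P(\theta\wedge\theta')\ge P(\theta)P(\theta')$. Then any two square-integrable, coordinatewise nondecreasing functions have nonnegative covariance. The hypothesis holds for any product of one-variable factors and log-concave functions of the differences $\theta_j-\theta_i$.

\medskip
\noindent\textbf{Lemma 2.} \emph{Consider $N$ points $z_i=\e^{\ii\theta_i}$ with density proportional to $\prod_{i<j}|z_i-z_j|^\beta\prod_iw_0(\theta_i)$, for any integrable weight $w_0\ge0$ of positive mass. Let $\phi$ be periodic and $C^1$ with $|\de\phi/\de\theta|\le\beta$, and let $\avg\cdot_\phi$ refer to the weight $\e^\phi w_0$. Then there is a function $G_N$ on the circle with $|G_N|\le3$ and}
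\[
\avg A_\phi-\avg A_0=\oint G_N\,\de a\qquad\text{\emph{for all }}a\in C^1.
\]

\noindent\textit{Proof.} Lift the configuration to $\Omega=\{\theta\in\R^N:\theta_1<\dots<\theta_N<\theta_1+2\pi\}$. Its lifts form one orbit of the shift $\tau\theta=(\theta_2,\dots,\theta_N,\theta_1+2\pi)$, which adds $2\pi$ to $\Theta=\sum_i\theta_i$. Define probability densities on $\Omega$ by
\[
P_{\phi,s}\propto\e^{-\beta(\Theta-s)^2/8}\prod_{i<j}\Big(\sin\frac{\theta_j-\theta_i}2\Big)^\beta\prod_i\e^{\phi(\theta_i)}w_0(\theta_i).
\]
The Gaussian factor, summed over an orbit and integrated over $s\in[0,2\pi]$, gives a constant. So $\avg\cdot_\phi$ is a mixture of the projections of $P_{\phi,s}$, $0\le s\le2\pi$.

Since $\Theta^2=N\sum_i\theta_i^2-\sum_{i<j}(\theta_j-\theta_i)^2$, the pair factor in $P_{\phi,s}$ is $[\e^{u^2/8}\sin(u/2)]^\beta$, restricted to $0<u=\theta_j-\theta_i<2\pi$. It is log-concave, because $(\ln\sin\frac u2)''\le-\frac14$. So the FKG inequality applies.

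Fix an angle $y$, and let $H(y)=\sum_i\lfloor(\theta_i-y)/2\pi\rfloor$. This is nondecreasing in $\theta$, and $\tau$ increases it by one. Since $\tau$ maps $P_{0,s}$ to $P_{0,s+2\pi}$, the mean of $H(y)$ under $P_{0,2\pi k}$ is $H_0(y)+k$, where $H_0(y)$ is its mean under $P_{0,0}$. For $0\le s\le2\pi$, the ratio
\[
P_{\phi,s}/P_{0,2\pi k}\propto\exp\sum_i\Big[\phi(\theta_i)+\frac\beta4(s-2\pi k)\theta_i\Big]
\]
is increasing when $k=-1$ and decreasing when $k=2$. By FKG, the mean of $H(y)$ under $P_{\phi,s}$ lies in $[H_0(y)-1,H_0(y)+2]$.

Let $G_N(y)$ be the difference between the means of $H(y)$ under the mixtures for $\phi$ and for $0$. It is periodic, and $|G_N|\le3$. Since $-\de H$ is the counting measure of the particles, integration by parts gives the claim. \hfill$\square$

\medskip
\textit{Step 6: proof of} (b). By scaling, assume $|\de b/\de\theta|\le\beta$. Fix $|t|\le1$ and apply Lemma 2 to \eqref{inv} with $\phi=tb$. By \eqref{real} and symmetry, $t\,\cC(a,b)=\oint G\,\de a$, where $G=(t/\beta)\,q\,(Db)\,\de\omega/\de x$ on $\sigma$ and $G=0$ elsewhere. This function is bounded. Let $\Gamma$ be any weak-$*$ limit point of $G_N-G$ in $L^\infty$. Along the corresponding subsequence,
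\begin{equation}
\avg A_{tb}-\avg A-t\,\cC(a,b)\longrightarrow\oint\Gamma\,\de a.\label{gamma}
\end{equation}
We show that $\Gamma$ is constant.

The tilt replaces $m$ with $\e^{tb}m$, which preserves (H1) and \eqref{weak}, and hence Lemma 1. Taking $a$ to vanish near $\sigma$ in \eqref{gamma} shows that $\Gamma$ is constant on the complementary arc.

Next let $\psi$ be smooth with compact support in $\sigma\setminus S$. On that set $W'=\mathrm{PV}\!\int\ell'(x-y)\,\de\mu(y)$, so everywhere
\begin{equation}
\Xi\psi(x)=\mathrm{PV}\!\int\ell'(x-y)\,\chi(y)\,\de y,\qquad\chi=\psi\,\frac{\de\mu}{\de x}.\label{hilbert}
\end{equation}
On $\sigma$ this equals $-D(h\psi)$, by \eqref{D1}. We can write $h\psi=qf'$ with $f$ smooth, up to an additive constant in case (II). So \eqref{D2} and \eqref{real} give $\cC(\Xi\psi,b)=\mu(\psi b')/\beta$.

In Step 3 the tilt replaces $v$ with the continuous function $v-t\psi b'$. Equation \eqref{mean} remains valid, since the mean empirical measure converges weakly to $\mu$ by \eqref{apriori}. Thus the tilt changes the mean of $\nu(\Xi\psi)$ by $t\mu(\psi b')/\beta+o(1)$. Comparison with \eqref{gamma} gives
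\[
\int\Gamma\,(\Xi\psi)'\,\de x=0.
\]

By \eqref{hilbert}, $(\Xi\psi)'=\pi|\partial_x|\chi$, where $|\partial_x|$ is the Fourier multiplier $|k|$. Since $\chi$ is an arbitrary test function on $\sigma\setminus S$, the distribution $|\partial_x|\Gamma$ vanishes there. Let $u(x+\ii y)$ be the Poisson integral of $\Gamma$ at height $|y|$. It is bounded, and $\Delta u=-2(|\partial_x|\Gamma)\otimes\delta_{y=0}$. By Weyl's lemma, $u$ is harmonic across $\sigma\setminus S$. The points of $S$ interior to $\sigma$ are removable singularities.

In case (II), $u$ is therefore constant by Liouville's theorem. In case (I), $u$ has constant boundary values on $\R\setminus[-1,1]$. It is then constant by the maximum principle for bounded harmonic functions, which allows the exceptional boundary points $\pm1$ and $\infty$. So $\Gamma$ is constant, and the limit in \eqref{gamma} is zero along the full sequence.

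Taking $a=b$, we conclude that
\[
\frac{\de}{\de t}\ln\big\langle\e^{t(B-\avg B)}\big\rangle=\avg B_{tb}-\avg B\longrightarrow t\,\cC(b,b).
\]
The left side is bounded by $3\oint|\de b|$. By dominated convergence, the Laplace transform tends to $\e^{t^2\cC(b,b)/2}$ for $|t|\le1$. This gives convergence in law and convergence of all moments. Applying it to linear combinations of $a$ and $b$ proves (b). \hfill$\square$

\bigskip
\textit{Conclusions - } For regular one-cut models and smooth test functions, the covariance formula and its error term follow from the partial fraction expansion \eqref{pf} and the identity \eqref{key}. One argument covers soft edges, hard edges and unbounded supports. The bounded response of Lemma 2 extends the leading term to all models satisfying (H1) and (H2), and yields the joint central limit theorem asked for in \cite{CV}. We have not determined the rate of convergence at critical points, and we have not treated effective potentials that vanish outside the support. Since Lemma 2 assumes nothing about the shape of the weight, it may also be useful for multi-cut models.

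\begin{thebibliography}{99}
\bibitem{DM} F. J. Dyson and M. L. Mehta, J. Math. Phys. \textbf{4}, 701 (1963).
\bibitem{Bee} C. W. J. Beenakker, Phys. Rev. Lett. \textbf{70}, 1155 (1993); Nucl. Phys. B \textbf{422}, 515 (1994).
\bibitem{CV} F. D. Cunden and P. Vivo, \emph{Universal covariance formula for linear statistics on random matrices}, arXiv:1405.4763.
\bibitem{Joh} K. Johansson, Duke Math. J. \textbf{91}, 151 (1998).
\bibitem{BG} G. Borot and A. Guionnet, Commun. Math. Phys. \textbf{317}, 447 (2013).
\bibitem{Shc} M. Shcherbina, J. Stat. Phys. \textbf{151}, 1004 (2013).
\bibitem{BLS} F. Bekerman, T. Lebl\'e and S. Serfaty, \emph{CLT for fluctuations of $\beta$-ensembles with general potential}, Electron. J. Probab. \textbf{23} (2018), arXiv:1706.09663.
\bibitem{LLW} G. Lambert, M. Ledoux and C. Webb, \emph{Quantitative normal approximation of linear statistics of $\beta$-ensembles}, arXiv:1706.10251.
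\bibitem{BEY} P. Bourgade, L. Erd\H{o}s and H.-T. Yau, \emph{Edge universality of beta ensembles}, arXiv:1306.5728.
\bibitem{JW} K. Johansson and T. Wolfs, \emph{Limit theorems for Coulomb gases on a Jordan curve in an external potential}, arXiv:2609.20675.
\bibitem{AHMP} J. Angst, R. Herry, D. Malicet and G. Poly, \emph{Sharp total variation rates of convergence for fluctuations of linear statistics of $\beta$-ensembles}, arXiv:2403.17211.
\bibitem{Ame} Y. Ameur, \emph{Repulsion in low temperature $\beta$-ensembles}, arXiv:1701.04796; see also Y. Ameur and J. L. Romero, arXiv:2010.10179.
\bibitem{Bla} H.-P. Blatt, J. Approx. Theory \textbf{69}, 250 (1992); V. Totik, Acta Math. \textbf{170}, 1 (1993).
\bibitem{DH} R. L. Dykstra and J. E. Hewett, Ann. Statist. \textbf{6}, 235 (1978).
\bibitem{KR} S. Karlin and Y. Rinott, J. Multivariate Anal. \textbf{10}, 467 (1980).
\bibitem{BKM} J. Baslingker, M. Krishnapur and M. Madiman, \emph{Log-concavity in one-dimensional Coulomb gases and related ensembles}, arXiv:2412.15116.
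\bibitem{BD} J. Breuer and M. Duits, \emph{The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles}, arXiv:1301.2061.
\bibitem{Nik} A. Nikeghbali, \emph{Independent random variables, individual eigenvalues and spacings in beta ensembles}, arXiv:2612.45702.
\bibitem{CKV} T. Claeys, A. B. J. Kuijlaars and M. Vanlessen, \emph{Multi-critical unitary random matrix ensembles and the general Painlev\'e II equation}, arXiv:math-ph/0508062. The quartic case is due to P. Bleher and A. Its; see Remark 1.9 there.
\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Commun. Math. Phys. \textbf{22}, 89 (1971).
\end{thebibliography}

\end{document}
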